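\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OMP}{\mathrm{OMP}_{T_0}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp recovery conditions of every order for sparse signals with
partial support information via orthogonal matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of a $k$-sparse signal by orthogonal matching
pursuit (OMP) started from a prior support with $g$ true and $b$ wrong indices.
Ge and Chen proved that $k-g$ iterations suffice if the restricted isometry
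constant (RIC) of the sensing matrix satisfies $\delta_{k+b+1}<1/\sqrt{k-g+1}$.
We show that the same conclusion holds under the weaker condition
\[
\delta_N<\frac{1}{\sqrt{k-g+1}},\qquad
N=k-g+1+\Big\lceil\frac{2(g+b)}{1+\sqrt{k-g+1}}\Big\rceil,
\]
and that both the bound and the order are now optimal. More generally, for
every order $N\geq2$ and all $k,g,b$, we find the sharp bound on $\delta_N$ in
closed form. The known coherence condition and the condition of Ge and Chen
are the cases $N=2$ and $N=k+b+1$. In the noisy case we give, at every order,
a sufficient and a necessary condition on the minimum magnitude of the signal
for recovering the remainder support.
\end{abstract}

\section{Introduction}

Compressive sensing deals with the reconstruction of a signal $\bm{x}\in\R^n$
from measurements
\begin{equation}\label{model}
\bm{y}=\bm{Ax}+\bm{v},
\end{equation}
where the sensing matrix $\bm{A}\in\R^{m\times n}$ is known and $\bm{v}$ is
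noise. The signal is assumed to be $k$-sparse, that is, its support
$T=\mathrm{supp}(\bm{x})$ has at most $k$ elements. Recovery guarantees are
usually stated through the restricted isometry property (RIP) of Cand\`es and
Tao \cite{CT}.

\begin{defi}
The restricted isometry constant (RIC) $\delta_N$ of order $N$ of $\bm{A}$ is
the least $\delta\geq0$ such that
\[
(1-\delta)\|\bm{h}\|_2^2\leq\|\bm{Ah}\|_2^2\leq(1+\delta)\|\bm{h}\|_2^2
\]
for every $N$-sparse vector $\bm{h}$.
\end{defi}

Since $\delta_N$ is nondecreasing in $N$, a condition of the form
$\delta_N<\delta$ can be weakened in two ways, by raising the bound or by
lowering the order. For $\ell_1$ minimization the best bound is known as a
function of the order. It is $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\geq4/3$, by
Cai and Zhang \cite{CZ}, and $\delta_{tk}<t/(4-t)$ for $0<t<4/3$, by Zhang and
Li \cite{ZL}.

For orthogonal matching pursuit (OMP) with $k$ iterations, the known sharp
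bounds concern the two ends of the range of orders. Mo \cite{M} obtained the
sharp condition $\delta_{k+1}<1/\sqrt{k+1}$, completing a line of work begun by
Davenport and Wakin \cite{DW}. For matrices with unit columns, $\delta_2$ is the
mutual coherence, and Tropp's condition \cite{T} reads $\delta_2<1/(2k-1)$. At
the order $k$, Wang, Kwon and Shim \cite{WKS} gave the sufficient condition
$\delta_k<\sqrt{k-1}/(\sqrt{k-1}+k)$. Noisy versions of Mo's theorem are found
in \cite{WZWTM,LFL}. Bounds independent of $k$ are available if the algorithm
may select wrong indices and run longer \cite{Z,WS}, which is a different notion
of success from the one used here.

In many applications an estimate $T_0$ of the support is available, and OMP can
be started from it. This gives the $\OMP$ algorithm of Table 1. Let $|T|=k$,
$|T\cap T_0|=g<k$ and $|T_0\setminus T|=b$. For matrices with unit columns,
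Herzet, Soussen, Idier and Gribonval \cite{HSIG} proved that
\begin{equation}\label{herzet}
\delta_2<\frac{1}{2k-g+b-1}
\end{equation}
is a sharp condition for recovery in $k-g$ iterations. Karahanoglu and Erdogan
\cite{KE} gave the condition $\delta_{k+b+1}<1/(\sqrt{k-g}+1)$. The work closest
to ours is that of Ge and Chen \cite{GC}, who relaxed it to
\begin{equation}\label{gechen}
\delta_{k+b+1}<\frac{1}{\sqrt{k-g+1}}
\end{equation}
and showed that the right-hand side cannot be increased. In \eqref{gechen} the
true indices of $T_0$ raise the bound but do not lower the order, and each wrong
index raises the order by one.

In this paper we show that the order in \eqref{gechen} is in general much larger
than necessary, and we determine the sharp bound at every order. Write
\[
s=k-g,\qquad p=g+b,\qquad
N_1=\frac{2(2s+p)}{\max\{s,3\}},\qquad N_2=s+1+\frac{2p}{1+\sqrt{s+1}}.
\]
Then $N_1\leq N_2\leq k+b+1$. For an integer $N\geq2$ let
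\begin{equation}\label{threshold}
\delta_N^*=
\begin{cases}
\dfrac{N}{4s+2p-N}, & N\leq N_1,\\[3mm]
\dfrac{N-1}{s+p-N+1+\sqrt{(s+p)^2+s^2(N-1)}}, & N_1<N<N_2,\ s\geq3,\\[4mm]
\dfrac{N-s}{p+\sqrt{p^2+(N-2p)(N-s)}}, & N_1<N<N_2,\ s\leq2,\\[4mm]
\dfrac{1}{\sqrt{s+1}}, & N\geq N_2.
\end{cases}
\end{equation}
We prove that $\delta_N<\delta_N^*$ guarantees exact recovery from
$\bm{y}=\bm{Ax}$ in $k-g$ iterations, and that recovery may fail when
$\delta_N=\delta_N^*$. In particular, the order $k+b+1$ in \eqref{gechen} can be
replaced by $\lceil N_2\rceil$ and by no smaller order. For example, if
$k=1000$, $g=901$ and $b=50$, then \eqref{gechen} asks for $\delta_{1051}<0.1$.
We show that $\delta_{273}<0.1$ is enough and that $\delta_{272}<0.1$ is not.
To our knowledge the sharp bounds at the intermediate orders are new even for
the standard OMP algorithm, where they read
\begin{equation}\label{standard}
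\delta_N<\frac{\sqrt N-1}{k+1-\sqrt N},\qquad 4\leq N\leq k+1.
\end{equation}
For the noisy case, we show that $\delta_N<\delta_N^*$ also guarantees recovery
of the remainder support $T\setminus T_0$ when the entries of
$\bm{x}_{T\setminus T_0}$ are large enough. If $k-g\geq2$, our magnitude
condition is optimal up to a factor of at most $2\sqrt2$.

Section \ref{s2} contains the notation and the lemmas. The noiseless theorem and
its sharpness are proved in Section \ref{s3}, and the noisy case is treated in
Section \ref{s4}. Section \ref{s5} compares the conditions of different orders
with one another and with the earlier ones.

\section{Notations and preliminaries}\label{s2}

For $\Gamma\subseteq[n]=\{1,\dots,n\}$, we write $\bm{x}_\Gamma$ for the
restriction of $\bm{x}$ to $\Gamma$, and $\tilde{\bm{x}}_\Gamma\in\R^n$ for its
extension by zeros. The $i$-th column of $\bm{A}$ is $\bm{A}_i$, the submatrix
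with columns in $\Gamma$ is $\bm{A}_\Gamma$, and $\bm{A}'$ is the transpose. The
orthogonal projection onto the range of $\bm{A}_\Gamma$ is $\bm{P}_\Gamma$, and
$\bm{P}_\Gamma^\perp=\bm{I}-\bm{P}_\Gamma$. The coordinate vectors are
$\bm{e}_i$. Throughout, $N\geq2$ is an integer, $n\geq\max\{N,k+b+1\}$, and
\[
S=T\setminus T_0,\qquad U=T\cup T_0,\qquad\text{so that}\quad
|S|=s\geq1,\quad |T_0|=p,\quad |U|=s+p.
\]
The columns of $\bm{A}$ are not assumed to be normalized.

\begin{center}
Table 1: The $\OMP$ algorithm\\[1mm]
\begin{tabular}{ll}
\hline
\textbf{Input} & $\bm{y}$, $\bm{A}$, $T_0$ and a stopping rule.\\
\textbf{Initialize} & $t=0$, $\Lambda_0=T_0$,
$\bm{r}^{(0)}=\bm{P}^\perp_{T_0}\bm{y}$.\\
\textbf{Iterate} & Until the stopping rule holds, increase $t$ by one,\\
& choose any $j_t\in\arg\max_i|\langle\bm{A}_i,\bm{r}^{(t-1)}\rangle|$,\\
& and set $\Lambda_t=\Lambda_{t-1}\cup\{j_t\}$,
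$\bm{r}^{(t)}=\bm{P}^\perp_{\Lambda_t}\bm{y}$.\\
\textbf{Output} & A minimizer $\hat{\bm{x}}$ of $\|\bm{y}-\bm{Au}\|_2$ subject to
$\mathrm{supp}(\bm{u})\subseteq\Lambda_t$.\\
\hline
\end{tabular}
\end{center}

Following \cite{HSIG}, we say that the algorithm \emph{succeeds} if
$\{j_1,\dots,j_s\}=S$.

The four cases of \eqref{threshold} come from a single equation. Let
$R_1=\min\{4,4s/3\}$ and
\[
\phi(R)=
\begin{cases}
R/4, & R\leq R_1,\\
\sqrt R-1, & R_1\leq R\leq s+1,\ s\geq3,\\
\sqrt{R(R-s)}-(R-s), & R_1\leq R\leq s+1,\ s\leq2,\\
\sqrt{s+1}-1, & R\geq s+1.
\end{cases}
\]
The function $\phi$ is continuous. Each of the two middle expressions is concave
and strictly increasing, with slope $1/4$ at $R_1$. Hence $\phi$ is concave on
$\R$, it is strictly increasing on $(-\infty,s+1]$, and $\phi(R)\leq R/4$.

\begin{lem}\label{lem-root}
The equation $s\tau=\phi(N-2p\tau)$ has exactly one real solution, namely
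$\tau_N=\delta_N^*/(1+\delta_N^*)$, and $0<\delta_N^*\leq1/\sqrt{s+1}$. If
$2\leq M<N$ and $M<N_2$, then $\delta_M^*<\delta_N^*$. The ratio $\tau_N/N$ is
nonincreasing in $N$.
\end{lem}

\begin{proof}
The left side of the equation is strictly increasing in $\tau$. The right side
is nonincreasing, positive at $\tau=0$, and at most $\sqrt{s+1}-1$. So there is
a unique solution $\tau$, and $0<\tau\leq1/(1+\sqrt{s+1})$. Put
$\delta=\tau/(1-\tau)\in(0,1/\sqrt{s+1}\,]$ and $R=N-2p\tau$. Then $R>0$ and
\[
N=R+\frac{2p}{s}\phi(R).
\]
The right side is strictly increasing in $R$, and it takes the values $N_1$ and
$N_2$ at $R_1$ and $s+1$. Thus the four cases of \eqref{threshold} correspond to
those of $\phi$.

In the first case $\tau=N/(4s+2p)$. In the second,
$s^2\tau^2+2(s+p)\tau=N-1$. In the fourth, $\tau=1/(1+\sqrt{s+1})$. Each of these
gives $\delta=\delta_N^*$. In the third case
$\tau=\sqrt{R-s}/(\sqrt R+\sqrt{R-s})$, so $R=s/(1-\delta^2)$. Substituting into
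$N=R+2p\tau$, we see that $1/\delta$ is a root of
\[
(N-s)X^2-2pX-(N-2p).
\]
Here $N>s$, and the value at $X=1$ is $-s<0$. So $1/\delta>1$ is the larger
root, and again $\delta=\delta_N^*$.

Finally, $R$ increases strictly with $N$, and we have $\tau_N=\phi(R)/s$ and
$N/\tau_N=2p+sR/\phi(R)$. The last two assertions follow, because $\phi$ is
strictly increasing up to $s+1$ and $R/\phi(R)$ is nondecreasing for $R>0$ by
concavity.
\end{proof}

For the rest of the paper, a number $\delta$ with $0<\delta\leq\delta_N^*$
determines the following quantities. Let
\[
\tau=\frac{\delta}{1+\delta}<\frac12,\qquad R=\min\{s+1,\ N-2p\tau\},\qquad
\varphi=\phi(R).
\]
By Lemma \ref{lem-root},
\begin{equation}\label{basic}
0<s\tau\leq\varphi\leq R/4,
\end{equation}
and $s\tau=\varphi$ exactly when $\delta=\delta_N^*$. Let
\[
q=\begin{cases}
R/4, & R\leq R_1,\\
1, & R>R_1,\ s\geq3,\\
R-s, & R>R_1,\ s\leq2,
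\end{cases}
\qquad \mu=R-q,\qquad \rho=\sqrt{R/q}.
\]
In each of the three cases one reads off that
\begin{gather}
0<q\leq1,\quad 0<\mu\leq s,\quad \mu=q(\rho^2-1),\quad \varphi=q(\rho-1),\quad
1<\rho\leq\max\{2,\sqrt{s+1}\},\label{facts1}\\
\rho>2\ \Rightarrow\ q=1,\qquad \rho<2\ \Rightarrow\ \mu=s,\qquad
R=s+1\ \Rightarrow\ (q,\mu)=(1,s).\label{facts2}
\end{gather}
Finally, let
\begin{equation}\label{constants}
\begin{gathered}
\Delta=1+\delta-\frac{s\delta}{\varphi},\\
\sigma^2=1+\delta-2\delta\max\Big\{1,\frac sR\Big\},\qquad
\lambda=1+\delta-2\delta\max\Big\{1,\frac{s+p}{N}\Big\}.
\end{gathered}
\end{equation}
By \eqref{basic}, $\Delta>0$ if $\delta<\delta_N^*$, and $\Delta=0$ if
$\delta=\delta_N^*$. Also $2\tau s<R$ and $2\tau(s+p)<N$, so $\sigma^2$ and
$\lambda$ are positive; we take $\sigma>0$. If $N\geq N_2$, then $R=s+1$, and
\begin{equation}\label{plateau}
\rho=\sqrt{s+1},\qquad \Delta=1-\sqrt{s+1}\,\delta,\qquad \sigma^2=1-\delta.
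\end{equation}

We work with the quadratic form
\[
Q(\bm{h})=(1+\delta)\|\bm{h}\|_2^2-\|\bm{Ah}\|_2^2 .
\]
The inequality $\delta_N\leq\delta$ means that
$0\leq Q(\bm{h})\leq2\delta\|\bm{h}\|_2^2$ for all $N$-sparse $\bm{h}$. We need
bounds for $Q$ on vectors with larger support, and we get them by keeping a
random set of at most $N$ coordinates. Averages over all subsets of a given size
were used for $\ell_1$ minimization in \cite{ZL}. Here the coordinates must be
kept with unequal probabilities. We borrow two tools from survey sampling, the
pivotal method of Deville and Till\'e \cite{DT} (see also \cite{Sr}) and the
Sen--Yates--Grundy variance formula \cite{Sen,YG}, and we include their short
proofs. For $s\geq2$ and $\nu>0$ define
\[
\psi(\nu)=\frac{\lfloor\nu\rfloor(2\nu-\lfloor\nu\rfloor-1)}{\nu^2},\qquad
\kappa(\nu)=1-\frac{s}{s-1}\psi(\nu),\qquad
V(\bm{w})=\sum_{i,l\in S,\ i<l}Q(w_i\bm{e}_i-w_l\bm{e}_l).
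\]
The function $\psi$ is continuous, and for an integer $a\geq0$ its derivative on
$(a,a+1)$ is $2a(a+1-\nu)/\nu^3\geq0$. So $\kappa$ is nonincreasing. If
$\delta_N\leq\delta$, then $V\geq0$, because $N\geq2$.

\begin{lem}\label{lem-sample}
Suppose that $\delta_N\leq\delta$. Let $S\subseteq\Omega\subseteq[n]$, and let
$\pi_i\in(0,1]$, $i\in\Omega$, satisfy $\sum_{i\in\Omega}\pi_i\leq N$ and
$\pi_i=\nu/s$ for $i\in S$. Then every $\bm{w}$ supported in $\Omega$ satisfies
\begin{align}
Q(\bm{w})&\leq2\delta\sum_{i\in\Omega}\frac{w_i^2}{\pi_i},\label{sample1}\\
Q(\bm{w})&\leq2\delta\sum_{i\in\Omega}\frac{w_i^2}{\pi_i}-\kappa(\nu)V(\bm{w})
\qquad\text{if } s\geq2.\label{sample2}
\end{align}
Moreover, if $N\leq s$, $j\notin S$ and $\bm{d}$ is supported in $S\cup\{j\}$,
then
\begin{equation}\label{sample3}
Q(\bm{d})\geq-\kappa(N-1)V(\bm{d}),\qquad\text{where}\quad
\kappa(N-1)=\frac{s-N+1}{(s-1)(N-1)}\in(0,1].
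\end{equation}
\end{lem}

\begin{proof}
Adjoin to $\Omega$ a dummy index $0$, with $\pi_0\in[0,1)$ chosen so that the sum
of all the $\pi_i$ is an integer. This integer is at most $N$.

We round the vector $X=(\pi_i)$ at random. As long as $X$ has a non-integer
coordinate, it has at least two. Choose two such coordinates $i$ and $l$, both in
$S$ whenever this is possible. Replace $(X_i,X_l)$ by $(X_i+\eta,X_l-\eta)$,
where $\eta$ has mean zero and takes as its values the two endpoints of the
interval on which the new pair lies in $[0,1]^2$. Each step makes at least one
more coordinate an integer, so the process ends with a vector of zeros and ones.
A step preserves the sum of the coordinates and the mean of each coordinate. It
lowers the conditional mean of $X_iX_l$ by $\E\eta^2$, and it preserves that of
every other product of two distinct coordinates. At the end, permute the
coordinates in $S$ uniformly at random. As $\pi_i$ is constant on $S$, the
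resulting vector satisfies
\[
\sum_iX_i=\sum_i\pi_i\leq N,\qquad \E X_i=\pi_i,\qquad
\omega_{il}:=\pi_i\pi_l-\E X_iX_l\geq0\quad(i\neq l).
\]

Since $\sum_iX_i$ is constant, the covariance matrix of $X$ has zero row sums.
Its off-diagonal entries are $-\omega_{il}$, so its diagonal entries are
$\sum_{l\neq i}\omega_{il}$. Put $\bm{h}_i=w_i\bm{e}_i/\pi_i$ for $i\in\Omega$,
and $\bm{h}_0=\bm{0}$. Expanding the quadratic form gives
\begin{equation}\label{syg}
\E\,Q\Big(\sum_iX_i\bm{h}_i\Big)
=Q(\bm{w})+\sum_{i<l}\omega_{il}\,Q(\bm{h}_i-\bm{h}_l).
\end{equation}
The vector $\sum_iX_i\bm{h}_i$ is $N$-sparse, so the left side lies between $0$
and $2\delta\sum_{i\in\Omega}w_i^2/\pi_i$. Each $\bm{h}_i-\bm{h}_l$ is
$2$-sparse, so all terms of the last sum are nonnegative. This proves
\eqref{sample1}.

Let $s\geq2$. During the rounding, $Y=\sum_{i\in S}X_i$ stays equal to $\nu$
until at most one non-integer coordinate is left in $S$. Its final value is
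therefore $\lfloor\nu\rfloor$ or $\lfloor\nu\rfloor+1$. Together with $\E Y=\nu$
this gives $\E\,Y(Y-1)=\nu^2\psi(\nu)$. By symmetry, for distinct $i,l\in S$,
\[
\omega_{il}=\frac{\nu^2}{s^2}-\frac{\nu^2\psi(\nu)}{s(s-1)}
=\frac{\nu^2}{s^2}\,\kappa(\nu).
\]
So the pairs inside $S$ contribute exactly $\kappa(\nu)V(\bm{w})$ to
\eqref{syg}, which proves \eqref{sample2}.

For \eqref{sample3}, take $\bm{w}=\bm{d}$, $\Omega=S\cup\{j\}$, $\nu=N-1$ and
$\pi_j=1$. Then $X_j=1$ and $X_0=0$, so only the pairs inside $S$ contribute to
the sum in \eqref{syg}. Since the left side is nonnegative, the claim follows.
\end{proof}

\begin{lem}\label{lem-lower}
Let $0<\delta\leq\delta_N^*$ and $\delta_N\leq\delta$. Every $\bm{h}$ supported
in $U$ satisfies
\[
\|\bm{Ah}\|_2^2\geq\lambda\|\bm{h}\|_2^2\qquad\text{and}\qquad
\|\bm{Ah}\|_2^2\geq\sigma^2\|\bm{h}_S\|_2^2 .
\]
\end{lem}

\begin{proof}
Apply \eqref{sample1} with $\Omega=U$. For the first inequality take
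$\pi_i=\min\{1,N/(s+p)\}$ for all $i$. For the second take $\pi_i=\min\{1,R/s\}$
on $S$ and $\pi_i=2\tau$ on $T_0$. These numbers sum to at most
$R+2p\tau\leq N$. The terms containing $\|\bm{h}_{T_0}\|_2^2$ cancel, because
$2\delta/(2\tau)=1+\delta$.
\end{proof}

This cancellation is the reason why the order can be lowered. An index of the
prior support has to be kept only with probability $2\tau$, so it uses up only
$2\tau$ units of the order. The next lemma is the main estimate. As in
\cite{M,GC}, its proof writes a difference of correlations as a difference of two
squared norms. Lemma \ref{lem-sample} then takes the place of the RIP of order
$k+b+1$.

\begin{lem}\label{lem-key}
Let $0<\delta\leq\delta_N^*$ and $\delta_N\leq\delta$. Let
$T_0\subseteq\Lambda\subsetneq U$, and let $\bm{z}$ be supported in $U$, with
$\bm{A}_\Lambda'\bm{Az}=\bm{0}$ and $\bm{z}_{U\setminus\Lambda}\neq\bm{0}$. Then
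for every $j\notin U$,
\[
\max_{i\in U\setminus\Lambda}|\langle\bm{A}_i,\bm{Az}\rangle|
-|\langle\bm{A}_j,\bm{Az}\rangle|
\geq\frac{\Delta\,\|\bm{z}_{U\setminus\Lambda}\|_2}{\sqrt{|U\setminus\Lambda|}}.
\]
\end{lem}

\begin{proof}
Write the left side as $\alpha-\beta$, where
$\beta=|\langle\bm{A}_j,\bm{Az}\rangle|$, and put
$\ell=|U\setminus\Lambda|\leq s$. Let $\bm{f}=\tilde{\bm{z}}_S$,
$\bm{\zeta}=\tilde{\bm{z}}_{T_0}$ and $F=\|\bm{f}\|_2>0$. Choose
$\bm{e}=\pm\bm{e}_j$ so that $\langle\bm{Ae},\bm{Az}\rangle=\beta$. Define
$\bm{u}=\rho^{-1}(\bm{f}-\sqrt s\,F\bm{e})+\bm{\zeta}$ and
\[
\bm{w}=\frac{\bm{z}+\bm{u}}2
=\frac{\rho+1}{2\rho}\bm{f}+\bm{\zeta}-\frac{\sqrt s\,F}{2\rho}\bm{e},\qquad
\bm{d}=\frac{\bm{z}-\bm{u}}2
=\frac{\rho-1}{2\rho}\bm{f}+\frac{\sqrt s\,F}{2\rho}\bm{e}.
\]
Since $\bm{A}_\Lambda'\bm{Az}=\bm{0}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{upper}
\rho\langle\bm{Au},\bm{Az}\rangle
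=\sum_{i\in U\setminus\Lambda}z_i\langle\bm{A}_i,\bm{Az}\rangle-\sqrt s\,F\beta
\leq\sqrt\ell\,F(\alpha-\beta).
\end{equation}
On the other hand,
\begin{equation}\label{polar}
\langle\bm{Au},\bm{Az}\rangle=\|\bm{Aw}\|_2^2-\|\bm{Ad}\|_2^2
=(1+\delta)\Big(\frac{F^2}{\rho}+\|\bm{\zeta}\|_2^2\Big)
-\big(Q(\bm{w})-Q(\bm{d})\big).
\end{equation}
On $\Omega=U\cup\{j\}$ choose
\begin{equation}\label{probs}
\pi_i=\mu/s\quad(i\in S),\qquad \pi_i=2\tau\quad(i\in T_0),\qquad \pi_j=q.
\end{equation}
These numbers lie in $(0,1]$, and their sum is $R+2p\tau\leq N$. We claim that
\begin{equation}\label{claim}
Q(\bm{w})-Q(\bm{d})\leq2\delta\sum_{i\in\Omega}\frac{w_i^2}{\pi_i}.
\end{equation}

If $N\geq s+1$, then $\bm{d}$ is $N$-sparse, so $Q(\bm{d})\geq0$, and
\eqref{claim} follows from \eqref{sample1}. Now let $N\leq s$. We have
$V(\bm{w})=(\frac{\rho+1}{2\rho})^2V(\bm{f})$ and
$V(\bm{d})=(\frac{\rho-1}{2\rho})^2V(\bm{f})$, with $V(\bm{f})\geq0$. By
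\eqref{sample2} and \eqref{sample3}, it is enough to check that
\begin{equation}\label{kappa}
(\rho+1)^2\kappa(\mu)\geq(\rho-1)^2\kappa(N-1).
\end{equation}
If $\mu\leq N-1$, this holds because $\kappa(\mu)\geq\kappa(N-1)>0$. Suppose that
$\mu>N-1$. From $\mu+q=R\leq N\leq s$ we get $R-s\leq0<q<1$. Hence $q=R/4$,
$\rho=2$ and $N-1<\mu\leq3N/4$, which forces $N\in\{2,3\}$. Using $s\geq N$,
$\psi(3/2)=4/9$ and $\psi(9/4)=16/27$, we find in both cases that
\[
\kappa(\mu)\geq1-\frac{N}{N-1}\,\psi\Big(\frac{3N}4\Big)=\frac19 .
\]
So the left side of \eqref{kappa} is at least $1$, and the right side is at most
$1$. This proves \eqref{claim}.

By \eqref{facts1},
\[
\frac{(\rho+1)^2}{\mu}+\frac1q=\frac1q\Big(\frac{\rho+1}{\rho-1}+1\Big)
=\frac{2\rho}{\varphi}.
\]
Therefore
\[
2\delta\sum_{i\in\Omega}\frac{w_i^2}{\pi_i}
=\frac{2\delta sF^2}{4\rho^2}\Big(\frac{(\rho+1)^2}{\mu}+\frac1q\Big)
+\frac{\delta}{\tau}\|\bm{\zeta}\|_2^2
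=\frac{s\delta}{\rho\varphi}F^2+(1+\delta)\|\bm{\zeta}\|_2^2 .
\]
With \eqref{polar} and \eqref{claim} this yields
$\rho\langle\bm{Au},\bm{Az}\rangle\geq\Delta F^2$. By \eqref{upper},
$\alpha-\beta\geq\Delta F/\sqrt\ell$. The lemma follows, since $\Delta\geq0$ and
$F\geq\|\bm{z}_{U\setminus\Lambda}\|_2$.
\end{proof}

The last lemma provides matrices for which Lemma \ref{lem-key} holds with
equality.

\begin{lem}\label{lem-matrix}
Let $0<\delta\leq\delta_N^*$ and $j\notin U$. Put $c_i=1$ for $i\in S$,
$c_j=1-\rho$, and $c_i=0$ for $i\notin U\cup\{j\}$. There is a matrix
$\bm{A}\in\R^{n\times n}$ with $\delta_N=\delta$ such that
$\bm{B}=\bm{P}_{T_0}^\perp\bm{A}$ satisfies
\begin{equation}\label{gram}
\langle\bm{B}_i,\bm{B}_l\rangle
=(1+\delta)\langle\bm{e}_i,\bm{e}_l\rangle-\frac{\delta}{\rho\varphi}\,c_ic_l,
\qquad i,l\notin T_0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\theta=0$ if $R=s+1$, and $\theta=\min\{1,\rho-1\}$ otherwise. Complete the
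vector $\bm{c}\in\R^n$ by setting $c_i=\theta$ for $i\in T_0$, and let
\[
D=p\theta^2+\frac{\rho\varphi}{\tau},\qquad
\bm{G}=(1+\delta)\Big(\bm{I}-\frac{\bm{c}\bm{c}'}{D}\Big).
\]
By \eqref{facts1} we have $0<\rho-1\leq s$. Together with \eqref{basic} this
gives
\[
\|\bm{c}\|_2^2=p\theta^2+s+(\rho-1)^2\leq p\theta^2+\rho s\leq D .
\]
So $\bm{G}$ is positive semidefinite, and we take $\bm{A}=\bm{G}^{1/2}$. The
block of $\bm{G}$ indexed by $T_0$ is invertible, since $p\theta^2<D$. The Gram
matrix of the columns $\bm{B}_i$, $i\notin T_0$, is the Schur complement of this
block, which equals
\[
(1+\delta)\Big(\bm{I}-\frac{\bm{c}_{T_0^c}\bm{c}_{T_0^c}'}{D-p\theta^2}\Big).
\]
This is \eqref{gram}.

It remains to compute $\delta_N$. Take the numbers $\pi_i$ of \eqref{probs} on
$\Omega=U\cup\{j\}$. By \eqref{facts1},
\[
\sum_{i\in\Omega}\pi_ic_i^2=2\tau p\theta^2+\mu+q(\rho-1)^2
=2\tau p\theta^2+2\rho\varphi=2\tau D .
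\]
We show that $\|\bm{c}_I\|_2^2\leq2\tau D$ whenever $|I|\leq N$. If $R=s+1$, then
$\pi_i=1$ on the support of $\bm{c}$ by \eqref{facts2}, so
$\|\bm{c}\|_2^2=2\tau D$. If $R<s+1$, then $\sum_{i\in\Omega}\pi_i=N$ and
$c_i^2\geq\theta^2$ on $\Omega$. Moreover, \eqref{facts2} shows that $\pi_i=1$
whenever $c_i^2>\theta^2$. Hence
\[
\|\bm{c}_I\|_2^2\leq N\theta^2+\sum_{i\in\Omega}(c_i^2-\theta^2)
=\sum_{i\in\Omega}\pi_i\theta^2+\sum_{i\in\Omega}\pi_i(c_i^2-\theta^2)=2\tau D .
\]
For $N$-sparse $\bm{h}$ it follows that
$Q(\bm{h})=(1+\delta)\langle\bm{c},\bm{h}\rangle^2/D$ lies between $0$ and
$2\delta\|\bm{h}\|_2^2$. Thus $\delta_N\leq\delta$. Equality holds because some
nonzero $2$-sparse vector is orthogonal to $\bm{c}$.
\end{proof}

\section{Optimal exact recovery conditions in the noiseless case}\label{s3}

Theorem \ref{thm-main} gives the recovery condition of order $N$, and Theorem
\ref{thm-sharp} shows that it is sharp for all values of the parameters.

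\begin{thm}\label{thm-main}
Let $\bm{x}$ have support $T$ with $|T|=k$, and let the prior support $T_0$
satisfy $|T\cap T_0|=g<k$ and $|T_0\setminus T|=b$. Suppose that
\[
\delta_N<\delta_N^*
\]
for some integer $N\geq2$, where $\delta_N^*$ is given by \eqref{threshold}.
Then the $\OMP$ algorithm recovers $\bm{x}$ exactly from $\bm{y}=\bm{Ax}$ in
$k-g$ iterations.
\end{thm}

\begin{proof}
Choose $\delta>0$ with $\delta_N\leq\delta<\delta_N^*$, so that $\Delta>0$.
Suppose that $0\leq t<s$ and that $\Lambda_t$ consists of $T_0$ and $t$ indices
of $S$. This is true for $t=0$. Then
$\bm{r}^{(t)}=\bm{P}_{\Lambda_t}^\perp\bm{Ax}=\bm{Az}$ for a vector $\bm{z}$ that
agrees with $\bm{x}$ outside $\Lambda_t$. In particular, $\bm{z}$ is supported in
$U$, $\bm{z}_{U\setminus\Lambda_t}\neq\bm{0}$ and
$\bm{A}_{\Lambda_t}'\bm{Az}=\bm{0}$. By Lemma \ref{lem-key},
\[
\max_{i\in U\setminus\Lambda_t}|\langle\bm{A}_i,\bm{r}^{(t)}\rangle|
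>\max_{j\notin U}|\langle\bm{A}_j,\bm{r}^{(t)}\rangle| .
\]
The columns indexed by $\Lambda_t$ are orthogonal to $\bm{r}^{(t)}$, so
$j_{t+1}\in U\setminus\Lambda_t\subseteq S$. By induction the algorithm succeeds,
and $\Lambda_s=U$. By Lemma \ref{lem-lower} the matrix $\bm{A}_U$ has full column
rank, and therefore $\hat{\bm{x}}=\bm{x}$.
\end{proof}

\begin{rem}
For $N=k+b+1$ the condition is \eqref{gechen}. If $k+b\geq2$, then $N_1\geq2$
and $\delta_2^*=1/(2k-g+b-1)$. So $N=2$ gives \eqref{herzet}, without any
normalization of the columns. For $T_0=\emptyset$ and $4\leq N\leq k+1$ we have
$\tau_N=(\sqrt N-1)/k$, which gives \eqref{standard}. At $N=k\geq4$ this is
strictly weaker than the condition of \cite{WKS}, because
\[
\frac1{\delta_k^*}=\sqrt k+\frac1{\sqrt k-1}\leq\sqrt k+1<\frac{k}{\sqrt{k-1}}+1 .
\]
\end{rem}

\begin{thm}\label{thm-sharp}
Let $0\leq g<k$, $b\geq0$ and $N\geq2$ be integers, and let
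$\delta_N^*\leq\bar\delta<1$. There are a matrix $\bm{A}$ with
$\delta_N=\bar\delta$, a signal $\bm{x}$ with $k$ nonzero entries, and a prior
support with $g$ true and $b$ wrong indices, such that the $\OMP$ algorithm may
fail to recover $\bm{x}$ from $\bm{Ax}$ in $k-g$ iterations. If
$\bar\delta>\delta_N^*$, it fails however ties are broken.
\end{thm}

\begin{proof}
Fix sets $T$ and $T_0$ of the required sizes and an index $j\notin U$. Let
$\bm{A}$ be the matrix of Lemma \ref{lem-matrix}, for the moment with any
$\delta\in(0,\delta_N^*]$, and let $\bm{x}=\sum_{i\in T}\bm{e}_i$. Then
$\bm{r}^{(0)}=\sum_{l\in S}\bm{B}_l$, and
$\langle\bm{A}_i,\bm{r}^{(0)}\rangle=\langle\bm{B}_i,\bm{r}^{(0)}\rangle$ for all
$i$. By \eqref{gram},
\begin{equation}\label{corr}
\begin{aligned}
\Big\langle\bm{B}_j,\sum_{l\in S}\bm{B}_l\Big\rangle
&=\frac{(\rho-1)s\delta}{\rho\varphi}>0,\\
\Big\langle\bm{B}_i,\sum_{l\in S}\bm{B}_l\Big\rangle
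&=1+\delta-\frac{s\delta}{\rho\varphi}
=\frac{(\rho-1)s\delta}{\rho\varphi}+\Delta\qquad(i\in S),
\end{aligned}
\end{equation}
and all other correlations vanish.

Now take $\delta=\delta_N^*$, so that $\Delta=0$. Then the algorithm may choose
$j_1=j$. If it does, $\Lambda_s$ misses an index of $S$, and
$\hat{\bm{x}}\neq\bm{x}$. This settles the case $\bar\delta=\delta_N^*$.

If $\bar\delta>\delta_N^*$, multiply the column $\bm{A}_j$ of this matrix by a
number slightly larger than $1$. The residual $\bm{r}^{(0)}$ does not change, $j$
becomes the only maximizer, and $\delta_N<\bar\delta$ by continuity. The direct
sum of the new matrix with the $1\times1$ matrix $(\sqrt{1+\bar\delta})$ has
$\delta_N=\bar\delta$. With $\bm{x}$ extended by a zero, the first choice is
still $j$.
\end{proof}

\begin{cor}\label{cor-order}
Let
\[
N_*=k-g+1+\Big\lceil\frac{2(g+b)}{1+\sqrt{k-g+1}}\Big\rceil .
\]
If $\delta_{N_*}<1/\sqrt{k-g+1}$, then the conclusion of Theorem \ref{thm-main}
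holds. This becomes false if the bound is increased, or if $N_*$ is replaced by
an order $N$ with $2\leq N<N_*$.
\end{cor}

\begin{proof}
We have $N_*=\lceil N_2\rceil$, so $\delta_{N_*}^*=1/\sqrt{s+1}$. For
$2\leq N<N_*$, Lemma \ref{lem-root} gives $\delta_N^*<1/\sqrt{s+1}$. Now apply
Theorems \ref{thm-main} and \ref{thm-sharp}.
\end{proof}

\section{Recovery of the remainder support $T\setminus T_0$ in the noisy case}
\label{s4}

We now consider the model \eqref{model} with $\|\bm{v}\|_2\leq\varepsilon$. The
constants $\Delta$, $\sigma$ and $\lambda$ are those of \eqref{constants}.

\subsection{A sufficient condition for the remainder support recovery}

\begin{thm}\label{thm-noise}
Let $\bm{x}$, $T$ and $T_0$ be as in Theorem \ref{thm-main}. Suppose that
$\delta_N\leq\delta$, where $0<\delta<\delta_N^*$, and that
\begin{equation}\label{magnitude}
\min_{i\in T\setminus T_0}|x_i|>\varepsilon\max\Bigg\{
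\sqrt{\frac1{\sigma^2}+\frac{1+\delta}{\Delta^2}},\ \frac2\sigma\Bigg\}.
\end{equation}
Then the $\OMP$ algorithm with the stopping rule
$\|\bm{r}^{(t)}\|_2\leq\varepsilon$ stops after exactly $k-g$ iterations, and the
selected indices form the set $T\setminus T_0$. Its output satisfies
\[
\|(\hat{\bm{x}}-\bm{x})_{T\setminus T_0}\|_2\leq\frac\varepsilon\sigma,\qquad
\|\hat{\bm{x}}-\bm{x}\|_2\leq\frac{\varepsilon}{\sqrt\lambda}.
\]
\end{thm}

\begin{proof}
Let $\xi=\min_{i\in S}|x_i|$, $\bm{v}_1=\bm{P}_U\bm{v}$ and
$\bm{v}_2=\bm{P}_U^\perp\bm{v}$. Write $\bm{v}_1=\bm{Ah}$ with $\bm{h}$ supported
in $U$. Lemma \ref{lem-lower} gives
\begin{equation}\label{hbound}
\|\bm{h}_S\|_2\leq\|\bm{v}_1\|_2/\sigma,\qquad
\|\bm{h}\|_2\leq\|\bm{v}_1\|_2/\sqrt\lambda .
\end{equation}
Suppose that $0\leq t<s$ and that $\Lambda_t$ consists of $T_0$ and $t$ indices
of $S$.

We first check that the algorithm does not stop. The vector
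$\bm{P}_{\Lambda_t}^\perp\bm{Ax}$ is the image under $\bm{A}$ of a vector that
agrees with $\bm{x}$ outside $\Lambda_t$. By Lemma \ref{lem-lower} its norm is at
least $\sigma\xi$. Hence
$\|\bm{r}^{(t)}\|_2\geq\sigma\xi-\varepsilon>\varepsilon$.

Next we check that the new index is correct. We have
\[
\bm{r}^{(t)}=\bm{P}_{\Lambda_t}^\perp\bm{A}(\bm{x}+\bm{h})+\bm{v}_2
=\bm{Az}+\bm{v}_2,
\]
where $\bm{z}$ agrees with $\bm{x}+\bm{h}$ outside $\Lambda_t$ and
$\bm{A}_{\Lambda_t}'\bm{Az}=\bm{0}$. Since
$\|\bm{v}_1\|_2^2+\|\bm{v}_2\|_2^2\leq\varepsilon^2$, the Cauchy--Schwarz
inequality and \eqref{magnitude} give
$\|\bm{v}_1\|_2/\sigma+\sqrt{1+\delta}\,\|\bm{v}_2\|_2/\Delta<\xi$. By
\eqref{hbound},
\[
\frac{\|\bm{z}_{U\setminus\Lambda_t}\|_2}{\sqrt{s-t}}
\geq\xi-\frac{\|\bm{v}_1\|_2}{\sigma}
>\frac{\sqrt{1+\delta}\,\|\bm{v}_2\|_2}{\Delta}.
\]
In particular $\bm{z}_{U\setminus\Lambda_t}\neq\bm{0}$. Also
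$\bm{A}_U'\bm{v}_2=\bm{0}$, and every column has norm at most $\sqrt{1+\delta}$.
So Lemma \ref{lem-key} shows that for every $j\notin U$,
\[
\max_{i\in U\setminus\Lambda_t}|\langle\bm{A}_i,\bm{r}^{(t)}\rangle|
>|\langle\bm{A}_j,\bm{Az}\rangle|+\sqrt{1+\delta}\,\|\bm{v}_2\|_2
\geq|\langle\bm{A}_j,\bm{r}^{(t)}\rangle| .
\]
Thus $j_{t+1}\in U\setminus\Lambda_t$.

By induction $\Lambda_s=U$. Then $\bm{r}^{(s)}=\bm{v}_2$, so the algorithm stops,
and $\hat{\bm{x}}=\bm{x}+\bm{h}$. The error bounds follow from \eqref{hbound}.
\end{proof}

\begin{rem}
Take $N=N_*$, so that \eqref{plateau} holds. The magnitude condition of
\cite[Theorem 4.1]{GC} is \eqref{magnitude} with $\delta=\delta_{k+b+1}$ and with
$\sqrt{2(1+\delta)}/\Delta$ as the first entry of the maximum. Our first entry is
smaller, because $\Delta^2<1-\delta^2$. Hence Theorem \ref{thm-noise} contains
that result and lowers its order from $k+b+1$ to $N_*$. For $T_0=\emptyset$ and
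$N=k+1$, the two terms $1/\sigma$ and $\sqrt{1+\delta}/\Delta$ already occur in
\cite{LFL}, where they are added.
\end{rem}

\subsection{A necessary condition for the remainder support recovery}

As in \cite{WZWTM,GC}, necessity is understood in the worst case over the matrix,
the signal and the noise.

\begin{thm}\label{thm-necessary}
Let $0\leq g<k$, $b\geq0$, $N\geq2$, $0<\delta<\delta_N^*$ and $\varepsilon>0$.
Put
\[
\gamma=\sqrt{\frac{(1+\delta)(s+1-\rho)+\rho\Delta}{s}} .
\]
For every $\xi$ with $0<\xi\leq\gamma\varepsilon/\Delta$, there is an instance of
\eqref{model} with $\delta_N=\delta$, $\|\bm{v}\|_2\leq\varepsilon$ and
$\min_{i\in T\setminus T_0}|x_i|=\xi$ for which the $\OMP$ algorithm may fail to
recover $T\setminus T_0$ in $k-g$ iterations.
\end{thm}

\begin{proof}
Note that $\gamma>0$, since $\rho\leq s+1$ and $\Delta>0$. Take $\bm{A}$,
$\bm{B}$ and $j$ from Lemma \ref{lem-matrix}, and let
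\[
\bm{a}=\bm{B}_j-\frac1s\sum_{i\in S}\bm{B}_i .
\]
By \eqref{gram}, \eqref{constants} and \eqref{corr},
\[
\|\bm{a}\|_2^2=(1+\delta)\Big(1+\frac1s\Big)-\frac{\rho\delta}{\varphi}=\gamma^2,
\qquad \Big\langle\bm{a},\sum_{l\in S}\bm{B}_l\Big\rangle=-\Delta .
\]
Let $\bm{x}=\xi\sum_{i\in T}\bm{e}_i$ and $\bm{v}=\xi\Delta\gamma^{-2}\bm{a}$.
Then $\|\bm{v}\|_2=\xi\Delta/\gamma\leq\varepsilon$ and
$\bm{r}^{(0)}=\xi\sum_{l\in S}\bm{B}_l+\bm{v}$, so
$\langle\bm{a},\bm{r}^{(0)}\rangle=0$. By \eqref{gram}, the correlation
$\langle\bm{A}_i,\bm{r}^{(0)}\rangle=\langle\bm{B}_i,\bm{r}^{(0)}\rangle$ takes a
common value for $i\in S$ and vanishes for $i\notin S\cup\{j\}$. The identity
$\langle\bm{a},\bm{r}^{(0)}\rangle=0$ says that it takes the same value at $i=j$.
So the algorithm may choose the wrong index $j$ first.
\end{proof}

\begin{rem}
We have $s/\varphi\geq\max\{1+\sqrt{s+1},\,4s/R\}$, so
$\Delta\leq\sigma^2\leq1$ and hence $\Delta\leq\sigma$. The right side of
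\eqref{magnitude} is therefore at most $2\varepsilon/\Delta$. If $s\geq2$, then
$\rho\leq1+s/2$ and $\gamma^2\geq1/2$. In this case the sufficient and the
necessary condition differ by a factor of at most $2\sqrt2$, uniformly in $k$,
$g$, $b$, $N$ and $\delta$. We do not determine the exact constant.
\end{rem}

\section{Discussion}\label{s5}

We close by comparing the conditions of different orders. We always have
$N_*\leq k+b+1$, so \eqref{gechen} implies the condition of Corollary
\ref{cor-order}. The order drops strictly if and only if
\[
g+b\geq\frac{\sqrt{k-g+1}+1}{\sqrt{k-g+1}-1}.
\]
This holds whenever $g+b\geq6$, and already for $g+b\geq2$ if $k-g\geq8$. The
gain is largest when the prior support covers most of $T$.

The conditions of order larger than $N_*$ are redundant, since they have the same
bound as the condition of order $N_*$. Herzet et al.\ \cite{HSIG} observed that
neither of the conditions \eqref{herzet} and that of \cite{KE} implies the other.
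The next theorem shows that each of our conditions of order at most $N_*$ covers
a matrix that all the others miss.

\begin{thm}\label{thm-compare}
Let $2\leq N\leq N_*$ and $n\geq k+b+1$. There is a matrix
$\bm{A}\in\R^{n\times n}$ with $\delta_N<\delta_N^*$ such that
$\delta_M>\delta_M^*$ for every $M\neq N$ with $2\leq M\leq n$. In particular,
if $N_*<k+b+1$, then the condition of Corollary \ref{cor-order} is strictly
weaker than \eqref{gechen}.
\end{thm}

\begin{proof}
For $0<\delta<1$ choose $\bm{A}$ with
\[
\bm{A}'\bm{A}=(1-\delta)\bm{I}+\frac{2\delta}{N}\bm{1}\bm{1}',
\]
where $\bm{1}$ is the all-ones vector. A principal submatrix of size $M\geq2$ has
the eigenvalues $1-\delta$ and $1-\delta+2\delta M/N$. Thus
$\delta_M=\delta\max\{1,\,2M/N-1\}$. We claim that
\begin{equation}\label{strict}
\delta_M^*<\delta_N^*\max\{1,\,2M/N-1\}\qquad(M\neq N).
\end{equation}
For $M<N$ we have $M<N_2$, and \eqref{strict} is part of Lemma \ref{lem-root}.
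For $M>N$ put $a=M/N>1$. The same lemma gives $\tau_M\leq a\tau_N$, that is,
$\delta_M^*(1+\delta_N^*)\leq a\delta_N^*(1+\delta_M^*)$. Since $\delta_M^*<1$,
\[
\delta_M^*\leq\delta_N^*\big(a+(a-1)\delta_M^*\big)<(2a-1)\delta_N^* .
\]
This proves \eqref{strict}. Only finitely many $M$ are involved, so every
$\delta<\delta_N^*$ close enough to $\delta_N^*$ gives the required matrix.
\end{proof}

As in \cite{M,GC}, our sharpness statements refer to the class of all sensing
matrices. The sufficient conditions apply in particular to matrices with unit
columns, but we do not claim that they are sharp within that smaller class.

\begin{thebibliography}{99}

\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inf. Theory}
60 (2014), 122--132.

\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming,
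\emph{IEEE Trans. Inf. Theory} 51 (2005), 4203--4215.

\bibitem{DW} M. A. Davenport and M. B. Wakin, Analysis of orthogonal matching
pursuit using the restricted isometry property, \emph{IEEE Trans. Inf. Theory} 56
(2010), 4395--4401.

\bibitem{DT} J.-C. Deville and Y. Till\'e, Unequal probability sampling without
replacement through a splitting method, \emph{Biometrika} 85 (1998), 89--101.

\bibitem{GC} H. Ge and W. Chen, A sharp recovery condition for sparse signals
with partial support information via orthogonal matching pursuit,
arXiv:1706.09607, 2017.

\bibitem{HSIG} C. Herzet, C. Soussen, J. Idier and R. Gribonval, Exact recovery
conditions for sparse representations with partial support information,
\emph{IEEE Trans. Inf. Theory} 59 (2013), 7509--7524.

\bibitem{KE} N. B. Karahanoglu and H. Erdogan, Online recovery guarantees and
analytical results for OMP, arXiv:1210.5991, 2012.

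\bibitem{LFL} C. Liu, Y. Fang and J. Liu, Some new results about sufficient
conditions for exact support recovery of sparse signals via orthogonal matching
pursuit, \emph{IEEE Trans. Signal Process.} 65 (2017), 4511--4524.

\bibitem{M} Q. Mo, A sharp restricted isometry constant bound of orthogonal
matching pursuit, arXiv:1501.01708, 2015.

\bibitem{Sen} A. R. Sen, On the estimate of the variance in sampling with varying
probabilities, \emph{J. Indian Soc. Agricultural Statist.} 5 (1953), 119--127.

\bibitem{Sr} A. Srinivasan, Distributions on level-sets with applications to
approximation algorithms, in \emph{Proc. 42nd IEEE Symposium on Foundations of
Computer Science}, 2001, 588--597.

\bibitem{T} J. A. Tropp, Greed is good: algorithmic results for sparse
approximation, \emph{IEEE Trans. Inf. Theory} 50 (2004), 2231--2242.

\bibitem{WKS} J. Wang, S. Kwon and B. Shim, Near optimal bound of orthogonal
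matching pursuit using restricted isometric constant, \emph{EURASIP J. Adv.
Signal Process.} 2012, Article 8.

\bibitem{WS} J. Wang and B. Shim, Exact recovery of sparse signals using
orthogonal matching pursuit: how many iterations do we need?, \emph{IEEE Trans.
Signal Process.} 64 (2016), 4194--4202.

\bibitem{WZWTM} J. Wen, Z. Zhou, J. Wang, X. Tang and Q. Mo, A sharp condition
for exact support recovery with orthogonal matching pursuit, \emph{IEEE Trans.
Signal Process.} 65 (2017), 1370--1382.

\bibitem{YG} F. Yates and P. M. Grundy, Selection without replacement from within
strata with probability proportional to size, \emph{J. Roy. Statist. Soc. Ser. B}
15 (1953), 253--261.

\bibitem{ZL} R. Zhang and S. Li, A proof of conjecture on restricted isometry
property constants $\delta_{tk}$ $(0<t<4/3)$, \emph{IEEE Trans. Inf. Theory} 64
(2018), 1699--1705.

\bibitem{Z} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP,
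\emph{IEEE Trans. Inf. Theory} 57 (2011), 6215--6221.

\end{thebibliography}

\end{document}
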